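\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_n}
\newcommand{\Xn}{\mathcal{X}_n}
\newcommand{\Zn}{\mathcal{Z}_n}
\newcommand{\Tail}{\mathcal{E}_n}
\newcommand{\Pbar}{\overline{P}}
\newcommand{\Pdim}{\mathrm{Pdim}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\apx}{\tilde{\epsilon}_n}

\title{A Short Proof of Nonasymptotic Error Bounds\\ for Sieve Estimators with Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper gives an elementary proof of the main theorem of \citet{brown}, which bounds the theoretical and empirical $\mathcal{L}^2$-errors of sieve estimators under nonstationary $\beta$-mixing data and underlies his results for deep neural networks. One exponential moment controls both errors. It is bounded by swapping blocks of observations with independent copies and counting with Sauer's lemma. The proof is self-contained and needs no localization, chaining, contraction principle, or concentration inequality of Bernstein or Talagrand type. It also removes a factor $\log n$ from the mixing and truncation terms of the probability bound, and dispenses with the restrictions linking the sample size, envelope, mixing coefficient, and confidence level.
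\end{abstract}

\section{Introduction}\label{sec:intro}

Deep neural networks (DNNs) are widely fitted to economic and financial time series (e.g., \citealp{gu}), usually without constraints on their weights. Theory for this practice has to allow dependent observations, and it cannot rely on covering the class of networks in the supremum norm. \citet[Theorem 1]{brown} meets both requirements.\footnote{Theorem numbers refer to the 2026 revision of that paper.} His theorem applies to any sieve of finite pseudo-dimension and any locally Lipschitz criterion with quadratic curvature, and the data may be nonstationary and unbounded. His rates for fully connected and convolutional networks are derived from it.

Brown's proof, the only one I know at this level of generality, adapts the localization argument of \citet{farrell}. It is long for three reasons. First, the empirical process is bounded on balls around the target, using two concentration inequalities of \citet{klein}, the vector contraction inequality of \citet{maurer}, and Dudley's entropy integral. Second, a critical radius must be computed and then reached by repeated halving. Third, the bias term needs a Bernstein inequality for mixing sequences, and the empirical error needs a further blocking argument.

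Other results for dependent data have a different scope. The closest is \citet{barrera}, who use coupling to transfer deviation inequalities from independent to nonstationary $\beta$-mixing samples and apply them to least squares. \citet{kurisu} and \citet{jiao} also treat least squares. \citet{brock} allow general losses and obtain faster rates under additional assumptions, by a peeling argument with supremum-norm covers.

This paper proves Brown's theorem, in a slightly stronger form, without the three stages above. I add two quadratic terms to the empirical process of the criterion, one empirical and one theoretical. Their coefficients are chosen so that the resulting process dominates both $\mathcal{L}^2$-errors at the estimator, while an independent copy of the data splits it into an antisymmetric part and a negative symmetric part. Block by block, the inequality $\cosh x\le e^{x^2/2}$ shows that the second part absorbs the first. A union bound then finishes the proof. The only auxiliary results are Sauer's lemma and the comparison of separated blocks with independent ones, and both are proved here in a few lines.

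The ingredients are known. Swapping observations with a second sample and counting patterns is due to \citet{vc}. Its exponential-moment form appears in \citet{audibert} and, for observations that are independent but not identically distributed, in \citet{catoni}; see also \citet{grunwald}. The use of a negative term in place of localization goes back to \citet{lee}, \citet{wegkamp}, and \citet{lecue}. The split into two parts, and the way one absorbs the other, follow the offset method of \citet{liang} and \citet[Lemmas 4 and 5]{zhivotovskiy}. For i.i.d.\ data, \citet{duan} apply that method to DNNs, and \citet{kanade} obtain exponential tails from it by proving a concentration inequality for offset processes. Independent blocks are used as in \citet{eberlein} and \citet{yu}. The contribution here is an arrangement of these ideas in which a single computation gives all of Brown's theorem, with no deviation inequality imported from the independent case.

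Section \ref{sec:gen} describes the setting and states the theorem. Section \ref{sec:dnn} records its form for DNNs, and Section \ref{sec:conc} concludes. The appendix contains the complete proof.

\paragraph{Notation}
The law of a random vector $X$ is $P_X$, and $\one\{\cdot\}$ is an indicator. Logarithms are natural. For a measure $\mu$, write $\mu g=\int g\,d\mu$. Given covariates $X_1,\ldots,X_n$, the theoretical and empirical norms are
\[
\|f\|^2=\frac1n\sum_{t=1}^n\int f^2\,dP_{X_t},
\qquad
\|f\|_n^2=\frac1n\sum_{t=1}^n f(X_t)^2 .
\]

\section{General results for sieve extremum estimators}\label{sec:gen}

The setting and conditions in this section are those of \citet[Section 2]{brown}.

\subsection{Estimation setting}

The observations $Z_t=(Y_t,X_t)\in\R\times\R^d$, $t\ge1$, need not be stationary. A Borel function $f:\R^d\to\R$ is assessed by the criterion
\[
Q_n(f)=\frac1n\sum_{t=1}^n q(Z_t,f),
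\]
where $q(\cdot,f)$ is Borel and integrable under each $P_{Z_t}$. The target $f_0$ minimizes $\E[Q_n(f)]$ over a parameter space. Squared, logistic, and check losses are the leading examples.

\begin{definition}[$\beta$-mixing]\label{def:beta}
For $j\ge1$, let\footnote{Brown takes the supremum over $\ell$ inside the expectation. His coefficient is at least as large as this one, so the results below hold for it too.}
\[
\beta(j)=\sup_{\ell\ge1}\,\E\Big[\operatorname*{ess\,sup}_{A\in\sigma(Z_t:\,t\ge \ell+j)}\big|P(A\mid Z_1,\ldots,Z_\ell)-P(A)\big|\Big].
\]
\end{definition}

\subsubsection{Sieve estimators}

Let $\F$ be a class of candidate functions and $\theta_n\ge0$ a possibly random optimization error. An \emph{approximate sieve estimator} is any $\hat f\in\F$ with
\begin{equation}\label{eq:fhat}
Q_n(\hat f)\le\inf_{f\in\F}Q_n(f)+\theta_n .
\end{equation}

\begin{definition}[Pseudo-dimension]\label{def:pdim}
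A family of sets $\mathcal{A}$ \emph{shatters} a finite set $I$ if every subset of $I$ has the form $A\cap I$ with $A\in\mathcal{A}$. The pseudo-dimension $\Pdim(\F)$ is the largest size of a subset of $\R^d\times\R$ shattered by the sets $\{(x,y):f(x)>y\}$, $f\in\F$. As in \citet{brown}, it is taken to be at least one.
\end{definition}

\begin{remark}[Measurability]\label{rem:meas}
Following Brown, $\F$ is assumed to be finite-point separable: some countable subclass approximates every member of $\F$ arbitrarily well on every finite set. This is used only to ensure that the supremum in \eqref{eq:S} is measurable.
\end{remark}

\subsection{Nonasymptotic error bounds}

The first condition compares the excess criterion with the squared distance to the target.

\begin{condition}[Curvature]\label{c:curv}
For some $c_1\in(0,1]$ and $c_2>0$, every $f\in\F$ and $t\ge1$ satisfy
\[
c_1\E\big[|f(X_t)-f_0(X_t)|^2\big]\le\E\big[q(Z_t,f)-q(Z_t,f_0)\big]\le c_2\E\big[|f(X_t)-f_0(X_t)|^2\big].
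\]
\end{condition}

The second is imposed only on a measurable truncation set $\Zn=\mathcal{Y}_n\times\Xn$.

\begin{condition}[Envelope and Lipschitz bounds]\label{c:lip}
For some $B_n,M_n\in[1,\infty)$, all $f,f'\in\F\cup\{f_0\}$ satisfy
\[
\sup_{x\in\Xn}|f(x)|\le B_n,
\qquad
|q(z,f)-q(z,f')|\le M_n|f(x)-f'(x)|\quad\text{for } z=(y,x)\in\Zn .
\]
\end{condition}

Truncation enters through the event $\Tail=\bigcup_{t\le n}\{Z_t\notin\Zn\}$ and finite numbers $\kappa_n,\tau_n$ such that, for all $t\le n$ and $f\in\F\cup\{f_0\}$,
\begin{equation}\label{eq:trunc}
\E\big[f(X_t)^2\one\{X_t\notin\Xn\}\big]\le\kappa_n,
\qquad
\E\big[|q(Z_t,f)|\one\{Z_t\notin\Zn\}\big]\le\tau_n .
\end{equation}
Approximation enters through a fixed $\tilde f\in\F$ and a number $\apx\ge0$ with $|\tilde f-f_0|\le\apx$ on $\Xn$. Define
\[
\epsilon_n(\delta,a)=\max\{M_n,B_n\}^2\,\frac an\big[\Pdim(\F)\log n+\delta\big]+\apx^2+\tau_n+\kappa_n+\theta_n .
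\]

\begin{theorem}\label{thm:main}
Suppose Conditions \ref{c:curv} and \ref{c:lip} hold and $\Pdim(\F)<\infty$. Let $n\ge4$ and $1\le a<n$ be integers, let $\delta>0$, and set $C=4096(1+c_2)/c_1^2$. Outside an event of probability at most
\[
e^{-\delta}+\frac{n\beta(a)}{a}+P(\Tail),
\]
every $\hat f$ satisfying \eqref{eq:fhat} obeys
\[
\|\hat f-f_0\|^2+\|\hat f-f_0\|_n^2\le C\,\epsilon_n(\delta,a).
\]
\end{theorem}

Theorem \ref{thm:main} contains \citet[Theorem 1]{brown}. That result assumes the same two conditions, together with
\begin{gather*}
n\ge\max\Big\{8,\ 4\Pdim(\F),\ \frac{16B_n^2}{\log n}\Big\},
\qquad \beta(a)\le\bar\beta(a)<\frac an,
\qquad 2<a\le\frac n2,\\
\delta\ge\frac{4\apx}{B_n}\bigg[\sqrt{\frac na\log\frac1{\bar\beta(a)}}+\frac43\log\frac1{\bar\beta(a)}\bigg].
\end{gather*}
It concludes, for a constant $C$ depending only on $c_1$ and $c_2$, that
\begin{align*}
P\big(\|\hat f-f_0\|^2>C\epsilon_n(\delta,a)\big)&\le e^{-\delta}+4\log (n)\big[n\bar\beta(a)/a+P(\Tail)\big],\\
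P\big(\|\hat f-f_0\|_n^2>C\epsilon_n(\delta,a)\big)&\le 4e^{-\delta}+9\log (n)\big[n\bar\beta(a)/a+P(\Tail)\big].
\end{align*}
These hypotheses imply those of Theorem \ref{thm:main}, and each right-hand side is at least the probability bound given there. Both inequalities follow. Brown's factor $\log n$ counts the halvings of the radius, and his lower bound on $\delta$ comes from the Bernstein inequality for the bias term. Neither step occurs in the present proof.

\section{Deep neural networks}\label{sec:dnn}

Let $\F$ consist of the ReLU networks with a given feedforward architecture, having $L_n$ layers and $p_n\ge2$ unrestricted weights, with output clipped to $[-B_n,B_n]$. Networks with rational weights form the countable subclass required by Remark \ref{rem:meas}. By \citet[Theorem 7]{bartlett}, $\Pdim(\F)$ is at most a universal constant times $p_nL_n\log p_n$. This quantity can serve as $v_n$ in the next result.

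\begin{corollary}\label{cor:dnn}
Suppose Conditions \ref{c:curv} and \ref{c:lip} hold and $\Pdim(\F)\le v_n$. For all large $n$, outside an event of probability at most $n^{-v_n}+\pi_n+P(\Tail)$, every $\hat f$ satisfying \eqref{eq:fhat} obeys
\[
\|\hat f-f_0\|^2+\|\hat f-f_0\|_n^2\le 4C\big[\max\{M_n,B_n\}^2v_nr_n+\apx^2+\tau_n+\kappa_n+\theta_n\big]
\]
in each of the following cases, where $b>0$ and $\gamma\in(0,1)$ are fixed.
\begin{enumerate}
\item[(i)] $\beta(j)\le e^{-bj}$, with $r_n=n^{-1}(\log n)^3$ and $\pi_n=n^{1-b\log n}/(\log n)^2$.
\item[(ii)] $\beta(j)\le j^{-b}$, with $r_n=n^{\gamma-1}\log n$ and $\pi_n=n^{1-\gamma(1+b)}$.
\end{enumerate}
\end{corollary}

This is Theorem \ref{thm:main} with $\delta=v_n\log n$, taking $a=\lceil(\log n)^2\rceil$ in (i) and $a=\lceil n^\gamma\rceil$ in (ii). The rates in \citet[Theorems 2 and 3]{brown} come from inserting approximation, complexity, and tail bounds for particular architectures and models, which are not reproved here. Under polynomial mixing he uses blocks of length $n^\gamma\log n$, so case (ii) saves one power of $\log n$ in the complexity term.

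\section{Summary and extensions}\label{sec:conc}

Both of Brown's error bounds follow from one exponential moment, computed by swapping blocks. The proof uses Condition \ref{c:curv} only after averaging over $t\le n$, and uses its upper bound only at $\tilde f$. Theorem \ref{thm:main} therefore remains valid when $f_0$ minimizes the time-averaged criterion with quadratic curvature but does not minimize the criterion at each date. The factor $a$ in the error bound comes from one application of the Cauchy--Schwarz inequality within a block. Reducing it calls for further assumptions, such as those of \citet{brock}.

\appendix
\section{Proof of Theorem \ref{thm:main}}

The two lemmas used below are stated and proved in Appendix \ref{sec:support}.

\subsection{Preliminaries}

Put
\[
K=\max\{M_n,B_n\},\qquad V=\Pdim(\F),\qquad \eta=\frac{c_1}{8}\le\frac18,\qquad \lambda=\frac{\eta}{4aK^2}.
\]
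For $f\in\F$ and $z=(y,x)$, define
\begin{gather*}
u_f(z)=\big[f(x)-\tilde f(x)\big]\one\{x\in\Xn\},
\qquad
g_f(z)=\big[q(z,f)-q(z,\tilde f)\big]\one\{z\in\Zn\},\\
h_f=g_f-2\eta u_f^2 .
\end{gather*}
Condition \ref{c:lip} gives $|u_f|\le2K$ and $|g_f-g_{f'}|\le K|u_f-u_{f'}|$. Hence, pointwise,
\begin{equation}\label{eq:lip}
|u_f^2-u_{f'}^2|\le4K|u_f-u_{f'}|,
\qquad
|h_f-h_{f'}|\le2K|u_f-u_{f'}|,
\qquad
|h_f|\le2K|u_f|,
\end{equation}
where the third bound is the second with $f'=\tilde f$. Let
\[
\psi_f(z,z')=h_f(z')-h_f(z)-\eta\big[u_f(z)^2+u_f(z')^2\big].
\]
Write $P_n$ for the empirical measure of $Z_1,\ldots,Z_n$ and $\Pbar=n^{-1}\sum_{t\le n}P_{Z_t}$. The process to be bounded is
\begin{equation}\label{eq:Phi}
\Phi(f)=\frac1n\sum_{t=1}^n\int\psi_f(Z_t,z')\,dP_{Z_t}(z')
=\Pbar g_f-3\eta\Pbar u_f^2-P_ng_f+\eta P_nu_f^2 .
\end{equation}

\subsection{Main decomposition}

By \eqref{eq:trunc}, $\|\tilde f-f_0\|^2\le\apx^2+4\kappa_n$. Condition \ref{c:curv}, \eqref{eq:trunc}, and $(x+y)^2\le2x^2+2y^2$ then give, for every $f\in\F$,
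\[
\Pbar g_f\ge c_1\|f-f_0\|^2-c_2(\apx^2+4\kappa_n)-2\tau_n,
\qquad
\Pbar u_f^2\le2\|f-f_0\|^2+2\apx^2 .
\]
Outside $\Tail$ no observation is truncated, so \eqref{eq:fhat} and the same elementary inequality give
\[
P_ng_{\hat f}=Q_n(\hat f)-Q_n(\tilde f)\le\theta_n,
\qquad
P_nu_{\hat f}^2\ge\tfrac12\|\hat f-f_0\|_n^2-\apx^2 .
\]
Insert these four bounds in \eqref{eq:Phi}. Since $c_1-6\eta\ge\eta/2=c_1/16$ and $7\eta\le1$, outside $\Tail$,
\begin{equation}\label{eq:decomp}
\frac{c_1}{16}\Big(\|\hat f-f_0\|^2+\|\hat f-f_0\|_n^2\Big)
\le\Phi(\hat f)+(1+c_2)(\apx^2+4\kappa_n)+2\tau_n+\theta_n .
\end{equation}
It remains to bound $\Phi$ uniformly over $\F$.

\subsection{Symmetrization analysis}

\subsubsection{Step I: One pair of blocks}

For blocks $w=(z_1,\ldots,z_\ell)$ and $w'=(z_1',\ldots,z_\ell')$ of length $\ell\le a$, let $\Psi_f(w,w')=\sum_i\psi_f(z_i,z_i')$. Then $\Psi_f(w,w')=D-\eta U$ and $\Psi_f(w',w)=-D-\eta U$, where
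\[
D=\sum_i\big[h_f(z_i')-h_f(z_i)\big],
\qquad
U=\sum_i\big[u_f(z_i)^2+u_f(z_i')^2\big].
\]
By \eqref{eq:lip} and the Cauchy--Schwarz inequality for $2\ell$ terms, $D^2\le8aK^2U$. Since $\cosh x\le e^{x^2/2}$,
\begin{equation}\label{eq:swap}
\frac{e^{\lambda\Psi_f(w,w')}+e^{\lambda\Psi_f(w',w)}}{2}
=e^{-\lambda\eta U}\cosh(\lambda D)
\le e^{\lambda U(4aK^2\lambda-\eta)}=1 .
\end{equation}

\subsubsection{Step II: Independent blocks}

Let $W=(W_1,\ldots,W_k)$ consist of independent random blocks, each of length at most $a$ and with total length at most $n$. Let $W'$ be an independent copy of $W$. For possible values $w,w'$ of these vectors, define
\begin{equation}\label{eq:S}
S(w,w')=\sup_{f\in\F}\sum_{j=1}^k\Psi_f(w_j,w_j').
\end{equation}
By \eqref{eq:lip} and Remark \ref{rem:meas}, $S$ is bounded and equals a countable supremum, so it is measurable. This step shows that
\begin{equation}\label{eq:mgf}
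\E\big[e^{\lambda S(W,W')}\big]\le2n^{3V}.
\end{equation}

Fix $(w,w')$. Consider the pairs $(x,iK/n)$, where $x\in\Xn$ is a covariate value occurring in $w$ or $w'$ and $i$ is an integer with $|i|<n$. There are fewer than $4n^2\le n^3$ of them. By Lemma \ref{lem:sauer}, the indicators $\one\{f(x)>iK/n\}$ form at most $n^{3V}$ patterns on these pairs as $f$ ranges over $\F$. Let $\mathcal{G}\subseteq\F$ contain one function for each pattern.

Members of $\F$ map $\Xn$ into $[-K,K]$. Thus, if $f$ and $f'$ have the same pattern, then $|u_f-u_{f'}|\le K/n$ at every point of $w$ and $w'$. By \eqref{eq:lip}, at any two of these points,
\[
|\psi_f-\psi_{f'}|\le2(2K+4\eta K)K/n\le5K^2/n .
\]
Restricting the supremum in \eqref{eq:S} to $\mathcal{G}$ therefore lowers it by at most $5K^2$, and $e^{5\lambda K^2}\le e^{5/32}<2$.

For $J\subseteq\{1,\ldots,k\}$, let $(w,w')^J$ be obtained by exchanging $w_j$ and $w_j'$ for each $j\in J$. Exchanges leave the set of points unchanged, so the same $\mathcal{G}$ serves for every $J$. Bounding the maximum over $\mathcal{G}$ by a sum and applying \eqref{eq:swap},
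\[
\frac1{2^k}\sum_{J}e^{\lambda S((w,w')^J)}
\le2\sum_{f\in\mathcal{G}}\prod_{j=1}^k\frac{e^{\lambda\Psi_f(w_j,w_j')}+e^{\lambda\Psi_f(w_j',w_j)}}{2}
\le2n^{3V}.
\]
Each $(W,W')^J$ has the same law as $(W,W')$. Integrating the left-hand side proves \eqref{eq:mgf}.

\subsubsection{Step III: Final error bounds}

Cut $Z_1,\ldots,Z_n$ into $m=\lceil n/a\rceil\ge2$ consecutive blocks of length $a$, the last possibly shorter. Let $\xi^{(1)}$ collect the $k_1$ odd-numbered blocks and $\xi^{(2)}$ the $k_2$ even-numbered blocks. For $i\in\{1,2\}$, apply Step II to independent blocks having the same individual laws as those of $\xi^{(i)}$, and put $R_i(w)=\E[S(w,W')]$. The entry of $W'$ at date $t$ has law $P_{Z_t}$, and the expectation of a supremum dominates each expectation. So \eqref{eq:Phi} gives
\begin{equation}\label{eq:R}
n\Phi(f)\le R_1(\xi^{(1)})+R_2(\xi^{(2)})\qquad\text{for all }f\in\F .
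\end{equation}
Let $s=(4V\log n+\delta)/\lambda$. By the inequalities of Markov and Jensen, \eqref{eq:mgf}, and $n^V\ge4$,
\[
P\big(R_i(W)>s\big)\le e^{-\lambda s}\,\E\big[e^{\lambda S(W,W')}\big]\le2n^{-V}e^{-\delta}\le\tfrac12e^{-\delta}.
\]
Successive blocks of $\xi^{(i)}$ are separated by $a$ observations, so Lemma \ref{lem:blocks} yields
\[
P\big(R_i(\xi^{(i)})>s\big)\le\tfrac12e^{-\delta}+(k_i-1)\beta(a).
\]
Now $k_1+k_2-2=m-2\le n/a$. By \eqref{eq:R}, outside an event of probability at most $e^{-\delta}+n\beta(a)/a$,
\[
\sup_{f\in\F}\Phi(f)\le\frac{2s}{n}\le\frac{256K^2}{c_1}\cdot\frac an\,(V\log n+\delta).
\]
Substituting this in \eqref{eq:decomp} and multiplying by $16/c_1$ proves Theorem \ref{thm:main}.\qed

\subsection{Supporting results}\label{sec:support}

Both lemmas are classical. The first is due to \citet{sauer}, and the proof goes through the stronger statement of \citet{pajor}.

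\begin{lemma}\label{lem:sauer}
If a family $\mathcal{A}$ of subsets of an $N$-point set shatters no set of more than $V$ points, then $|\mathcal{A}|\le(N+1)^V$.
\end{lemma}
\begin{proof}
At most $(N+1)^V$ subsets have size at most $V$, so it suffices to show that $\mathcal{A}$ shatters at least $|\mathcal{A}|$ sets. Use induction on $|\mathcal{A}|$. A family with one member shatters the empty set. Given a larger family, choose a point $v$ lying in some but not all members, and split $\mathcal{A}$ in two according to membership of $v$. Neither part shatters a set containing $v$. A set shattered by either part is shattered by $\mathcal{A}$, and if both parts shatter $I$, then $\mathcal{A}$ also shatters $I\cup\{v\}$. The number of sets shattered by $\mathcal{A}$ is thus at least the sum of the numbers for the two parts.
\end{proof}

The second is the comparison with independent blocks of \citet{eberlein}; see also \citet{yu}. Write $d_{\mathrm{TV}}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

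\begin{lemma}\label{lem:blocks}
Let $\xi_1,\ldots,\xi_k$ be finite blocks of $\{Z_t\}$, each starting at least $a$ dates after the previous one ends. Then
\[
d_{\mathrm{TV}}\big(P_{(\xi_1,\ldots,\xi_k)},\,P_{\xi_1}\otimes\cdots\otimes P_{\xi_k}\big)\le(k-1)\beta(a).
\]
\end{lemma}
\begin{proof}
The case $k=1$ is trivial. For $k\ge2$, let $\zeta=(\xi_1,\ldots,\xi_{k-1})$ end at date $\ell$, and let $\mu$ be a regular conditional law of $\xi_k$ given $Z_1,\ldots,Z_\ell$. For a Borel set $A$ with sections $A_\zeta=\{w:(\zeta,w)\in A\}$,
\[
\big|P_{(\zeta,\xi_k)}(A)-(P_\zeta\otimes P_{\xi_k})(A)\big|
=\big|\E\big[\mu(A_\zeta)-P_{\xi_k}(A_\zeta)\big]\big|
\le\E\big[d_{\mathrm{TV}}(\mu,P_{\xi_k})\big]\le\beta(a).
\]
The last step follows from Definition \ref{def:beta}, because total variation on a Euclidean space can be computed over a countable generating algebra. By Fubini's theorem and induction, replacing $P_\zeta$ with $P_{\xi_1}\otimes\cdots\otimes P_{\xi_{k-1}}$ changes $(P_\zeta\otimes P_{\xi_k})(A)$ by at most $(k-2)\beta(a)$.
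\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Audibert(2004)]{audibert}
Audibert, J.-Y. (2004). \emph{PAC-Bayesian Statistical Learning Theory}. PhD thesis, Universit\'e Paris VI.

\bibitem[Barrera and Gobet(2021)]{barrera}
Barrera, D. and E. Gobet (2021). Generalization bounds for nonparametric regression with $\beta$-mixing samples. arXiv:2108.00997.

\bibitem[Bartlett et~al.(2019)]{bartlett}
Bartlett, P. L., N. Harvey, C. Liaw, and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research} 20(63), 1--17.

\bibitem[Brock and Nagler(2026)]{brock}
Brock, T. and T. Nagler (2026). Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.

\bibitem[Brown(2024)]{brown}
Brown, C. (2024). Statistical properties of deep neural networks with dependent data. arXiv:2410.11113, revised 2026.

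\bibitem[Catoni(2007)]{catoni}
Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series 56.

\bibitem[Duan et~al.(2023)]{duan}
Duan, C., Y. Jiao, L. Kang, X. Lu, and J. Z. Yang (2023). Fast excess risk rates via offset Rademacher complexity. \emph{Proceedings of Machine Learning Research} 202, 8697--8716.

\bibitem[Eberlein(1984)]{eberlein}
Eberlein, E. (1984). Weak convergence of partial sums of absolutely regular sequences. \emph{Statistics \& Probability Letters} 2, 291--293.

\bibitem[Farrell et~al.(2021)]{farrell}
Farrell, M. H., T. Liang, and S. Misra (2021). Deep neural networks for estimation and inference. \emph{Econometrica} 89, 181--213.

\bibitem[Gr\"unwald et~al.(2021)]{grunwald}
Gr\"unwald, P., T. Steinke, and L. Zakynthinou (2021). PAC-Bayes, MAC-Bayes and conditional mutual information: Fast rate bounds that handle general VC classes. \emph{Conference on Learning Theory}. arXiv:2106.09683.

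\bibitem[Gu et~al.(2020)]{gu}
Gu, S., B. Kelly, and D. Xiu (2020). Empirical asset pricing via machine learning. \emph{Review of Financial Studies} 33, 2223--2273.

\bibitem[Jiao et~al.(2024)]{jiao}
Jiao, Y., Y. Wang, and B. Yan (2024). Approximation bounds for recurrent neural networks with application to regression. arXiv:2409.05577.

\bibitem[Kanade et~al.(2024)]{kanade}
Kanade, V., P. Rebeschini, and T. Va\v{s}kevi\v{c}ius (2024). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. \emph{Journal of Machine Learning Research} 25. arXiv:2202.11461.

\bibitem[Klein and Rio(2005)]{klein}
Klein, T. and E. Rio (2005). Concentration around the mean for maxima of empirical processes. \emph{Annals of Probability} 33, 1060--1077.

\bibitem[Kurisu et~al.(2025)]{kurisu}
Kurisu, D., R. Fukami, and Y. Koike (2025). Adaptive deep learning for nonlinear time series models. \emph{Bernoulli} 31. arXiv:2207.02546.

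\bibitem[Lecu\'e and Mitchell(2012)]{lecue}
Lecu\'e, G. and C. Mitchell (2012). Oracle inequalities for cross-validation type procedures. \emph{Electronic Journal of Statistics} 6, 1803--1837.

\bibitem[Lee et~al.(1996)]{lee}
Lee, W. S., P. L. Bartlett, and R. C. Williamson (1996). Efficient agnostic learning of neural networks with bounded fan-in. \emph{IEEE Transactions on Information Theory} 42, 2118--2132.

\bibitem[Liang et~al.(2015)]{liang}
Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. \emph{Conference on Learning Theory}.

\bibitem[Maurer(2016)]{maurer}
Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory}, 3--17.

\bibitem[Pajor(1985)]{pajor}
Pajor, A. (1985). \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann.

\bibitem[Sauer(1972)]{sauer}
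Sauer, N. (1972). On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A} 13, 145--147.

\bibitem[Vapnik and Chervonenkis(1971)]{vc}
Vapnik, V. N. and A. Ya. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications} 16, 264--280.

\bibitem[Wegkamp(2003)]{wegkamp}
Wegkamp, M. (2003). Model selection in nonparametric regression. \emph{Annals of Statistics} 31, 252--273.

\bibitem[Yu(1994)]{yu}
Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability} 22, 94--116.

\bibitem[Zhivotovskiy and Hanneke(2016)]{zhivotovskiy}
Zhivotovskiy, N. and S. Hanneke (2016). Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922.

\end{thebibliography}

\end{document}
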